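# Does Invariance Compose? Sparse Interventions and Out of Distribution Generalization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

How many things must change at once before a spurious correlation gives itself away? Arjovsky's thesis [Arj21, Theorem A.1] establishes an equivalence between invariance, causality, and optimal worst-case risk. Its proof uses environments in which every input is set by hand at the same time, and the thesis cautions that smaller families of interventions can leave other invariant predictors standing. Real environments, however, are often thought to differ in only a few mechanisms [SLB+21].

Suppose then that a predictor is invariant under *every* intervention on at most $k$ variables. Does it stay invariant when these interventions are combined? Must it be causal?

For methods that select a subset of the inputs, the question hardly comes up: under standard assumptions, intervening on one variable at a time is enough [PBM16]. A learned representation can do more than select. It can treat the effects of the label as a codeword, and the intervention as an error to be corrected. We determine how far this goes.

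### 1.1 Outline

- In Section 2 we show that invariant risk minimization (IRM) needs simultaneous interventions on **half of the children of the label**. That many suffice on every causal graph, and fewer can fail on every causal graph.
- In Sections 3.1 and 3.2 we show that invariance does compose, up to a budget. Invariance under arbitrary changes to $k$ mechanisms extends to small changes in *all* mechanisms, with error exponentially small in $k$. The budget is measured in Hellinger terms, and its constant is optimal.
- In Section 3.3 we find the sharp threshold for a label with many noisy effects. Below it, IRM is almost perfect in training and almost always wrong when the effects are reversed. Above it, every invariant predictor is exponentially close to the causal one. For moderately informative effects, **the critical fraction of intervened variables is the squared Hellinger distance** between the two class-conditional laws.
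- In Section 4 we discuss the limits of these results. Proofs are in the appendices.

### 1.2 Definitions and Terminology

- The inputs $X=(X_1,\dots,X_d)$ take finitely many values, and $Y\in\{0,1\}$. Their joint law factorizes over an acyclic graph, with a *mechanism* $K_i(x_i\mid \mathrm{pa}_i)$ for each input. The *causal predictor* is $\eta=\mathbb P(Y=1\mid \mathrm{Pa}(Y))$.
- An *intervention* $e$ replaces some mechanisms $K_i$ by arbitrary mechanisms $K_i^e$ with the same parents, which they may ignore. The mechanism of $Y$ never changes. The resulting law is $\mathbb P^e$. We write $\mathcal E_k$ for the interventions that replace at most $k$ mechanisms.
- A *predictor* is a measurable $f(X,U)\in[0,1]$, where $U$ is an independent uniform seed. Irrelevant continuous inputs can supply this seed: the sum modulo 1 of $k+1$ isolated uniform inputs stays uniform when any $k$ of them are intervened on.
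- $R^e(f)$ is the squared-error or cross-entropy risk, and $R(f)$ is its observational value.
- The *invariance defect* is
$$\Delta^e(f)=\mathbb E^e\big|\mathbb E^e[Y\mid f]-f\big|=\sup_{|\varphi|\le1}\mathbb E^e[\varphi(f)(Y-f)].$$
We call $f$ *invariant across* $\mathcal E$ if $\Delta^e(f)=0$ for all $e\in\mathcal E$. These are exactly the invariant predictors $w\circ\Phi$ of [Arj21, Definition 3.1]. One direction is the tower property, and for the other we take $\Phi=f$.
- By *IRM* [ABGL19] we mean minimizing $R(f)$ subject to invariance across $\mathcal E_k$.
- $\mathrm{BC}(P,Q)=\sum_z\sqrt{P(z)Q(z)}$, so that $1-\mathrm{BC}$ is the squared Hellinger distance. For a signed or complex measure, $\|\nu\|$ is its total absolute mass and $\nu(q)=\int q\,d\nu$.
- Bounds involving $e^{-cn}$ hold for all large $n$. The constant $c>0$ does not depend on $n$ or on the predictor, and may change from line to line.

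## 2 Sparse Interventions and Error Correction

### 2.1 Two Motivating Examples

**Example 2.1.** On any graph in which $Y$ has at least $2k+1$ children, let $2k+1$ of them be exact copies of $Y$. Their majority equals $Y$ in every environment of $\mathcal E_k$. This predictor is invariant, has zero risk, and uses no cause of $Y$.

One might hope that noise destroys this example. With noisy copies, an intervention changes the reliability of the majority, and invariance detects the change. But the vote can be repaired.

**Example 2.2.** Let $Z_1,Z_2,Z_3\in\{\pm1\}$ have $Y$ as their only parent. Each equals $S=2Y-1$ with probability $1-p$. Put $\theta=1-2p>0$ and
$$T=\theta^2(Z_1+Z_2+Z_3)-Z_1Z_2Z_3 .$$
If an intervention moves the conditional mean of $Z_1$ to any value $m$, then
$$\mathbb E^e[T\mid Y]=\theta^2(m+2\theta S)-m\theta^2=2\theta^3S .$$
The value $m$ has cancelled. A bit that equals 1 with probability $(1+T/4)/2$ is therefore a noisy copy of $Y$ whose noise level no single intervention can alter.

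Call a bit $B=B(X,U)$ a *stable copy with error* $\varepsilon<1/2$ if
$$\mathbb P^e(B\ne Y\mid \mathrm{Pa}(Y),Y)=\varepsilon\qquad\text{for all }e\in\mathcal E_k .$$
Assume $0<\eta<1$. By Bayes' rule, $f_B=\mathbb E^e[Y\mid \mathrm{Pa}(Y),B]$ is the same function in all these environments, so it is invariant. It conditions on more than $\eta$ does and differs from $\eta$, so its risk is strictly smaller in each of them.

### 2.2 Half of the Children

**Theorem 2.1.** *Let $Y$ have $n$ children.*

*(a) If $2k\ge n$, then $R(f)\ge R(\eta)$ for every $f$ invariant across $\mathcal E_k$. Thus $\eta$ solves IRM.*

*(b) Let $2k<n$ and $0<\eta<1$. Suppose that each child has $Y$ as its only parent and is not independent of it. Then some $f$ invariant across $\mathcal E_k$ has $R^e(f)<R^e(\eta)$ for every $e\in\mathcal E_k$.*

*Proof.* See Appendix B.5. ∎

Part (a) makes no assumption on the graph or the mechanisms, and Example 2.1 shows that it is sharp on every graph. Part (b) shows that the failure needs neither determinism nor a coincidence among parameters.

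## 3 Invariance, Extrapolation, and Causality

Exact invariance can break as soon as $k+1$ variables are intervened on, as Example 2.1 shows. We now ask how much of it survives approximately.

Let $V_k$ be the linear span of $\{\mathbb P^e:e\in\mathcal E_k\}$. Suppose $f$ is invariant across $\mathcal E_k$ and $|\varphi|\le1$. The function $\mathbb E_U[\varphi(f)(y-f)]$ of $(x,y)$ is bounded by 1 and integrates to zero against every element of $V_k$. Hence, for any intervention $e$,
$$\Delta^e(f)\le \operatorname{dist}(\mathbb P^e,V_k):=\min_{\nu\in V_k}\|\mathbb P^e-\nu\|. \tag{1}$$
Negative coefficients are allowed in $V_k$, and they turn out to matter a great deal.

### 3.1 From Sparse to Dense Interventions

We measure how far $e$ moves mechanism $i$ by
$$s_i=\max_{\mathrm{pa}}\Big(1-\mathrm{BC}\big(K_i(\cdot\mid \mathrm{pa}),K_i^e(\cdot\mid \mathrm{pa})\big)^2\Big).$$

**Theorem 3.1.** *On any graph, let $e$ intervene on any number of inputs. Suppose that $2\sum_i s_i\le\sigma$, where $0<\sigma<k$. Every $f$ invariant across $\mathcal E_k$ satisfies*
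$$\Delta^e(f)\le\Gamma(k,\sigma):=\frac{(\sigma/k)^{k/2}\,e^{(k-\sigma)/2}}{\sqrt{k/\sigma}-1}.$$
*If the defect of $f$ on $\mathcal E_k$ is only at most $\tau$, the bound increases by $\tau\sum_{j\le k}L^j/j!$, where $L=2\sum_i\sqrt{s_i}$.*

*Proof.* See Appendix B.6. ∎

For any fixed ratio $\sigma/k<1$, the bound $\Gamma$ is exponentially small in $k$. It does not depend on the number of variables, their alphabets, the graph, or the complexity of the predictor.

### 3.2 The Exact Reach of Invariance

When many inputs undergo the same change, we can locate the boundary exactly.

**Definition 3.2.** For distributions $P,Q$ on a finite set $A$, with $P$ positive, let
$$D(P,Q)=\sup\Big\{2-\sum_z\frac{Q(z)}{g(z)}\ :\ g:A\to(0,1],\ \ \sum_zP(z)g(z)=\tfrac12\Big\}.$$

We have $0\le D\le1$, and $D$ is convex in $Q$. Averaging $g$ with the constant $1/2$ shows that we may require $g<1$ without changing the supremum. For positive $Q$, the KKT conditions give the maximizer
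$$g(z)=\min\big\{1,\ \kappa\sqrt{Q(z)/P(z)}\big\}, \tag{2}$$
with $\kappa>0$ fixed by the constraint. By Cauchy–Schwarz,
$$D(P,Q)\le 2\big(1-\mathrm{BC}(P,Q)^2\big). \tag{3}$$
Taking $\kappa=1/(2\,\mathrm{BC})$ shows that equality holds whenever $Q/P\le4\,\mathrm{BC}^2$, and so for all $Q$ close to $P$.

**Theorem 3.3.** *Fix positive $P,Q$ and $\delta\in(0,1)$, and let $k=\lfloor\delta n\rfloor$. Suppose that $n$ parentless inputs have mechanism $P$, and that $e$ changes all of them to $Q$.*

*(a) If $\delta>D(P,Q)$, then every $f$ invariant across $\mathcal E_k$ has $\Delta^e(f)\le e^{-cn}$, whatever the rest of the model.*

*(b) If $\delta<D(P,Q)$, then there is a label mechanism on these $n$ inputs, and an $f$ invariant across $\mathcal E_k$, with $\Delta^e(f)\ge1-e^{-cn}$.*

*Proof.* See Appendix B.7. ∎

Since (3) can be an equality, the factor 2 in the hypothesis of Theorem 3.1 cannot be lowered.

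The thesis argues that robust optimization interpolates between environments while invariance extrapolates. We can now measure the difference. Suppose that $n$ fair coins all acquire bias $1/2+\gamma$. A mixture of environments in $\mathcal E_k$ moves the expected frequency of heads by at most $\delta/2$, so interpolation needs $\delta\ge2\gamma$. Invariance needs only
$$\delta>1-\sqrt{1-4\gamma^2}\approx2\gamma^2 .$$
For $\gamma=0.1$, that is 2.1% of the variables instead of 20%.

### 3.3 When Invariance Forces Causality

Consider the model behind Colored MNIST, with $n$ effects in place of a single color:
$$H\sim K_H,\qquad Y\sim\mathrm{Ber}(\eta(H)),\qquad Z_1,\dots,Z_n\overset{\text{iid}}{\sim}P_Y,\qquad X=(H,Z). \tag{4}$$
Here $0<\eta<1$, and $P_0\ne P_1$ are positive distributions on $A$. None of these depends on $n$. Since predictors are unrestricted, scrambling $X$ by an invertible map changes nothing. The *reversed* environment exchanges $P_0$ and $P_1$ in all $n$ effects.

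Invariance under the interventions that fix $H$ gives $f=\mathbb E[Y\mid H,f]$. Hence $R(f)\le R(\eta)$, with equality only if $f=\eta$ almost surely. By Theorem 2.1, $\eta$ is therefore the only invariant predictor exactly when $2k\ge n$. Below $n/2$ there are others, and the next theorem says when they differ appreciably from $\eta$.

**Theorem 3.4.** *In model (4), fix $\delta\in(0,1)$, and let $k=\lfloor\delta n\rfloor$ and*
$$\delta^*=\inf_Q\ \max\{D(P_0,Q),\,D(P_1,Q)\}.$$

*(a) If $\delta<\delta^*$, then some predictor is exactly invariant across $\mathcal E_k$ and has risk at most $e^{-cn}$ throughout $\mathcal E_k$. Every predictor with no larger observational risk, and hence every IRM solution, has classification error at least $1-e^{-cn}$ in the reversed environment.*

*(b) If $\delta>\delta^*$, then every $f$ invariant across $\mathcal E_k$ satisfies $\mathbb E^e|f-\eta(H)|\le e^{-cn}$. This holds for all $e\in\mathcal E_{k-1}$ and for the reversed environment.*

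*Proof.* See Appendix B.8. ∎

**Proposition 3.5.** *Let $b=\mathrm{BC}(P_0,P_1)$. If $P_0/P_1$ and $P_1/P_0$ are both at most $(1+2b)^2$, then $\delta^*=1-b$. If each effect is the label flipped with probability $p<1/2$, and $\theta=1-2p$, then*
$$\delta^*=\begin{cases}1-\sqrt{1-\theta^2},&\theta\le1/\sqrt2,\\[4pt] 1-\dfrac1{2\theta},&\theta\ge1/\sqrt2.\end{cases}$$

*Proof.* See Appendix B.9. ∎

The third member of the thesis's equivalence is optimal worst-case risk. It has a threshold of its own, given by the classical contamination argument [Hub65].

**Proposition 3.6.** *Take flipped effects and squared error. If $\delta<\theta/(1+\theta)$, the majority vote has risk at most $e^{-cn}$ throughout $\mathcal E_k$. If $\delta>\theta/(1+\theta)$, then $\eta$ minimizes $\max_{e\in\mathcal E_k}R^e$ up to $e^{-cn}$.*

*Proof.* See Appendix B.10. ∎

The equivalence therefore comes apart under sparse interventions. For the two flip probabilities used to train on Colored MNIST, the critical values of $k/n$ are as follows.

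| | $p=0.2$ | $p=0.1$ |
|---|---|---|
| Every invariant predictor is nearly causal | $1/5$ | $3/8$ |
| The causal predictor is nearly minimax | $3/8$ | $4/9$ |
| Every invariant predictor is exactly causal | $1/2$ | $1/2$ |

Between the first two rows, exact invariance forces a nearly causal predictor even though a nearly perfect robust one exists.

### 3.4 Related Work

Peters, Bühlmann and Meinshausen [PBM16] identify causal parents from single-variable interventions in linear Gaussian models. Gu et al. [GFBF24] characterize, nonparametrically, which variables must be intervened on. Both concern subsets of variables. Interventions of bounded size have also been studied for graph recovery [PKS22, MZU26]. We know of no earlier result on how many *simultaneous* interventions unrestricted representations require.

Rosenfeld et al. [RRR21] construct nearly invariant nonlinear predictors that fail far from the training environments. Kamath et al. [KTSS21] give a model in which IRM picks the wrong exactly invariant predictor. Theorem 3.4 combines exact invariance with almost complete failure, and gives a matching guarantee on the other side of the threshold.

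Wald et al. [WFGS21] express invariance as calibration and note that it passes to linear combinations of environments, which is the idea behind (1). They ask whether one can go further. Parulekar et al. [PSS22] prove generalization to new interventions drawn from the same distribution as the training ones. In Theorem 3.1, by contrast, the test intervention may touch arbitrarily more variables than any training intervention.

Several of our tools have relatives elsewhere. A stable copy is a correlation-immune function [Sie84] for two product measures at once. Arpe and Mossel [AM08] show that no nonconstant Boolean function of $n$ bits is immune of order at least $n/2$ for two different biases. This is the closest precedent for Theorem 2.1(a).

Lemma A.3 is an $\ell^1$ relative, for general alphabets and biases, of the $\ell^2$ uncertainty principle on the hypercube [PS16]. Expanding a small global disturbance into sparse ones is standard in quantum error correction [KL97]. The polynomials in Appendix B.7 are modeled on complex geodesics of the $\ell^1$ ball [JPZ93]. Linear duality has been combined with complex analysis in population recovery [PSW17].

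## 4 Looking Forward

Our thresholds concern exact invariance at the population level, and this matters. Between the first two rows of the table, the plain majority has exponentially small defect on $\mathcal E_k$ and is far from causal. Theorem 3.1 tolerates approximate invariance at a cost that is polynomial in $d$ for fixed $k$. We have not determined the best trade-off between $\tau$, $k$ and $\sigma$.

We have also kept the graph fixed, as in the proof of the thesis's equivalence. An intervention that adds arrows could make one effect read the others, and our constructions for noisy effects do not cover that case. The analogue of $\delta^*$ for effects that influence one another remains open, as does the case of more than two labels.

## Bibliography

- [ABGL19] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz. Invariant risk minimization. arXiv:1907.02893.
- [AM08] J. Arpe, E. Mossel. Multiple random oracles are better than one. arXiv:0804.3817.
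- [Arj21] M. Arjovsky. *Out of Distribution Generalization in Machine Learning*. PhD thesis, arXiv:2103.02667.
- [GFBF24] Y. Gu, C. Fang, P. Bühlmann, J. Fan. Causality pursuit from heterogeneous environments via neural adversarial invariance learning. arXiv:2405.04715.
- [Hub65] P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36, 1965.
- [JPZ93] M. Jarnicki, P. Pflug, R. Zeinstra. Geodesics for convex complex ellipsoids. *Ann. Scuola Norm. Sup. Pisa* 20, 1993.
- [KL97] E. Knill, R. Laflamme. Theory of quantum error-correcting codes. *Phys. Rev. A* 55, 1997.
- [KTSS21] P. Kamath, A. Tangella, D. Sutherland, N. Srebro. Does invariant risk minimization capture invariance? arXiv:2101.01134.
- [MZU26] B. Mazaheri, J. Zhang, C. Uhler. Relaxing faithfulness with intervention-only causal discovery. arXiv:2607.11816.
- [PBM16] J. Peters, P. Bühlmann, N. Meinshausen. Causal inference by using invariant prediction: identification and confidence intervals. *JRSS B* 78, 2016.
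- [PKS22] R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. arXiv:2206.02013.
- [PS16] Y. Polyanskiy, A. Samorodnitsky. Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. arXiv:1606.07491.
- [PSS22] A. Parulekar, K. Shanmugam, S. Shakkottai. PAC generalization via invariant representations. arXiv:2205.15196.
- [PSW17] Y. Polyanskiy, A. T. Suresh, Y. Wu. Sample complexity of population recovery. COLT 2017.
- [RRR21] E. Rosenfeld, P. Ravikumar, A. Risteski. The risks of invariant risk minimization. arXiv:2010.05761.
- [Sie84] T. Siegenthaler. Correlation-immunity of nonlinear combining functions for cryptographic applications. *IEEE Trans. Inform. Theory* 30, 1984.
- [SLB+21] B. Schölkopf et al. Toward causal representation learning. *Proc. IEEE* 109, 2021.
- [WFGS21] Y. Wald, A. Feder, D. Greenfeld, U. Shalit. On calibration and out-of-domain generalization. arXiv:2102.10395.

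## Appendix A: Additional Lemmas

**Lemma A.1 (One class determines the other).** *Suppose that $f$ is invariant across $\{e,e'\}$, and that $\mathbb P^e$ and $\mathbb P^{e'}$ agree on $\{Y=y\}$ for one value $y$. Then $(f,Y)$ has the same law in $e$ and $e'$.*

**Lemma A.2 (Truncation).** *Suppose that for each input $i$ there are $\sigma_i\ge0$ and polynomials $m_i(x\mid\mathrm{pa};\lambda)$ in $\lambda$, with real coefficients, such that:*

1. *$m_i(\cdot\,;1)=K_i^e$, and $m_i(\cdot\,;0)$ is a constant multiple of $K_i$;*
2. *$\sum_xm_i(x\mid\mathrm{pa};\lambda)$ does not depend on $\mathrm{pa}$;*
3. *$\sum_x|m_i(x\mid\mathrm{pa};\lambda)|\le1+(|\lambda|^2-1)\sigma_i/2$ for all complex $\lambda$ with $|\lambda|\ge1$.*

*If $\sum_i\sigma_i\le\sigma$ and $0<\sigma<k$, then $\operatorname{dist}(\mathbb P^e,V_k)\le\Gamma(k,\sigma)$.*

The *type* of a point of $A^n$ is its empirical distribution. There are at most $(n+1)^{|A|}$ types. Consider all product distributions on $A^n$ with at least $n-k$ factors equal to $P$. Let $W_k(P)$ be the linear span of the laws they induce on types.

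**Lemma A.3 (Localization).** *Let $g:A\to(0,1)$ satisfy $\sum_zP(z)g(z)=1/2$, and let $\delta\in(0,1)$ and $\gamma>0$. There is $c>0$ such that, for all $n$, all $k\le\delta n$ and all $\nu\in W_k(P)$,*
$$|\nu(\{T\})|\le e^{-cn}\|\nu\|\qquad\text{for every type $T$ with }\sum_z\frac{T(z)}{g(z)}\le2-\delta-\gamma .$$

**Lemma A.4 (Separation).** *Let $W^0,W^1$ be linear spaces of signed measures on a finite set, let $G$ be a subset, and let $0<\varepsilon<1/2$. Suppose that $|\nu|(G)\le\varepsilon\|\nu\|$ on $W^0$ and $|\nu|(G^c)\le\varepsilon\|\nu\|$ on $W^1$. Then some $[0,1]$-valued function $q$ satisfies $\nu(q)=\varepsilon\,\nu(1)$ on $W^0$ and $\nu(q)=(1-\varepsilon)\,\nu(1)$ on $W^1$.*

## Appendix B: Proofs

### B.1 Proof of Lemma A.1

In either environment, let $M_y(dv)$ be the probability of $\{f\in dv,\ Y=y\}$. Invariance says that
$$(1-v)\,M_1(dv)=v\,M_0(dv).$$
Thus $M_0$ determines $M_1$ on $[0,1)$. It also determines $M_1(\{1\})$, because the two masses sum to one. Symmetrically, $M_1$ determines $M_0$. ∎

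### B.2 Proof of Lemma A.2

Let $\mu(\lambda)=\sum_j\lambda^j\mu_j$ be the product of the label mechanism and all the $m_i$. Then $\mu(1)=\mathbb P^e$.

By condition 2, each coefficient of $m_i$ is a real kernel with constant row sums. Adding a large multiple of the uniform mechanism makes it a positive multiple of a mechanism, so it is a linear combination of mechanisms. Each term of $\mu_j$ takes the constant coefficient, a multiple of $K_i$, from all but at most $j$ factors. Hence $\mu_j\in V_j$.

Put $r=\sqrt{k/\sigma}>1$. For $|\lambda|=r$, summing out the variables in reverse topological order and using condition 3 gives
$$\|\mu(\lambda)\|\le\prod_i\big(1+(r^2-1)\sigma_i/2\big)\le e^{(k-\sigma)/2}.$$
Cauchy's formula yields $\|\mu_j\|\le r^{-j}e^{(k-\sigma)/2}$. Therefore
$$\operatorname{dist}(\mathbb P^e,V_k)\le\sum_{j>k}\|\mu_j\|\le\frac{r^{-k}e^{(k-\sigma)/2}}{r-1}=\Gamma(k,\sigma).\qquad∎$$

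### B.3 Proof of Lemma A.3

For $x\in\mathbb C^A$, define
$$F(x)=\sum_T\nu(\{T\})\prod_zx_z^{nT(z)}.$$
On the unit polydisc, $|F|\le\|\nu\|$. The generating function of a product distribution is a product of linear forms, so $F$ is divisible by $\big(\sum_zP(z)x_z\big)^{n-k}$.

Put $\omega_z=2g(z)-1\in(-1,1)$, so that $\sum_zP(z)\omega_z=0$. For $\max_z|\omega_z|<\rho<1$, set
$$r_z=\frac{\rho+\omega_z}{1+\rho\,\omega_z}\in(0,1).$$
We claim that
$$|F(x)|\le\rho^{n-k}\|\nu\|\qquad\text{whenever }|x_z|=r_z\text{ for all }z. \tag{5}$$

Fix such an $x$. For $\omega_z>0$, put $a_z=\omega_zx_z/|x_z|$. For $\omega_z\le0$, put $a_z=\omega_z\zeta$, where
$$\zeta=\frac{\sum_{\omega_z>0}P(z)a_z}{\sum_{\omega_z>0}P(z)\omega_z},$$
with $\zeta=0$ if the denominator vanishes. Then $|\zeta|\le1$ and $\sum_zP(z)a_z=0$.

Let $w_z=(x_z-a_z)/(1-\bar a_zx_z)$. If $\omega_z>0$, then $|w_z|=(r_z-\omega_z)/(1-r_z\omega_z)=\rho$. If $\omega_z\le0$, the standard bound on the pseudo-hyperbolic distance gives
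$$|w_z|\le\frac{r_z+|a_z|}{1+r_z|a_z|}\le\frac{r_z+|\omega_z|}{1+r_z|\omega_z|}=\rho .$$
Consequently
$$\phi_z(\lambda)=\frac{a_z+w_z\lambda/\rho}{1+\bar a_zw_z\lambda/\rho}$$
maps the unit disc into itself, with $\phi_z(0)=a_z$ and $\phi_z(\rho)=x_z$. The holomorphic function $F(\phi(\lambda))$ is bounded by $\|\nu\|$ and vanishes to order at least $n-k$ at $0$. The Schwarz lemma proves (5).

As $\rho\to1$,
$$\frac{\log r_z}{\log\rho}\longrightarrow\frac{1-\omega_z}{1+\omega_z}=\frac1{g(z)}-1.$$
Fix $\rho$ so close to 1 that $r_z\ge\rho^{1/g(z)-1+\gamma/2}$ for all $z$. For $T$ as in the statement, Cauchy's estimate on the torus in (5) gives
$$|\nu(\{T\})|\le\rho^{n-k}\|\nu\|\prod_zr_z^{-nT(z)}\le\rho^{\,n(1-\delta)-n(1-\delta-\gamma/2)}\|\nu\|=\rho^{\gamma n/2}\|\nu\|.\qquad∎$$

### B.4 Proof of Lemma A.4

For $\nu_y\in W^y$,
$$\|\nu_0+\nu_1\|\ge|\nu_0|(G^c)-|\nu_1|(G^c)+|\nu_1|(G)-|\nu_0|(G)\ge(1-2\varepsilon)\big(\|\nu_0\|+\|\nu_1\|\big).$$
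Hence the sum $W^0+W^1$ is direct, and the functional
$$\nu_0+\nu_1\mapsto(1-2\varepsilon)\big(\nu_1(1)-\nu_0(1)\big)$$
has norm at most 1. By Hahn–Banach, it is integration against a function $u$ with $|u|\le1$. Take $q=(1+u)/2$. ∎

### B.5 Proof of Theorem 2.1

(a) Split the children into sets $S_0,S_1$ of size at most $k$. Let $e_y\in\mathcal E_k$ be the intervention in which each child in $S_y$ reads the constant $y$ in place of $Y$. Let $\tilde e$ perform both interventions. It need not belong to $\mathcal E_k$.

The law $\mathbb P^{e_y}$ agrees with the observational law on $\{Y=y\}$. By Lemma A.1, $(f,Y)$ has its observational law under $e_y$. Moreover, $\mathbb P^{\tilde e}$ agrees with $\mathbb P^{e_y}$ on $\{Y=1-y\}$. Using both values of $y$, we find that $(f,Y)$ has its observational law under $\tilde e$.

Under $\tilde e$, no mechanism depends on $Y$, so $\eta$ is the Bayes predictor. The law of $(\mathrm{Pa}(Y),Y)$ is unchanged. Therefore
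$$R(f)=R^{\tilde e}(f)\ge R^{\tilde e}(\eta)=R(\eta).$$

(b) Take children $Z_1,\dots,Z_{2k+1}$. The two conditional laws of each are linearly independent, so there are functions $u_i$ with $\mathbb E[u_i(Z_i)\mid Y]=2Y-1$.

Let $\mathrm{Maj}$ be the multilinear polynomial that agrees with the majority on $\{\pm1\}^{2k+1}$. If $k+1$ of its arguments are set to the same sign, it equals that sign identically in the remaining real arguments. Put
$$T=\mathrm{Maj}\big(u_1(Z_1),\dots,u_{2k+1}(Z_{2k+1})\big).$$
In any $e\in\mathcal E_k$, these children are independent given $(\mathrm{Pa}(Y),Y)$, and at least $k+1$ of them are untouched. By multilinearity,
$$\mathbb E^e[T\mid\mathrm{Pa}(Y),Y]=2Y-1.$$
With $C=2\max|T|$, the bit $\mathbb 1\{U<(1+T/C)/2\}$ is a stable copy with error $(1-1/C)/2$. Section 2.1 turns it into the required predictor. ∎

### B.6 Proof of Theorem 3.1

Fix $i$ and a parent configuration. Write $P,Q$ for the old and new conditional laws, and $s=s_i$. Since $\mathrm{BC}(P,Q)\ge\sqrt{1-s}$, we can choose an angle $\chi$ with $\mathrm{BC}(P,Q)\cos\chi=\sqrt{1-s}$. Define vectors in $\mathbb R^2$ by
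$$a_x=\sqrt{(1-s)P(x)}\,(1,0),\qquad b_x=\sqrt{Q(x)}\,(\cos\chi,\sin\chi)-a_x .$$
They satisfy
$$\sum_x|a_x|^2=1-s,\qquad\sum_xa_x\cdot b_x=0,\qquad\sum_x|b_x|^2=s.$$

Let
$$m_i(x\mid\mathrm{pa};\lambda)=|a_x|^2+2\lambda\,a_x\cdot b_x+\lambda^2|b_x|^2 .$$
This equals $(1-s)P(x)$ at $\lambda=0$ and $Q(x)$ at $\lambda=1$. Its row sum is $1-s+s\lambda^2$, whatever the parent configuration.

It is also the sum of the squares of the two complex coordinates of $a_x+\lambda b_x$. Its modulus is thus at most $|a_x|^2+2(\operatorname{Re}\lambda)\,a_x\cdot b_x+|\lambda|^2|b_x|^2$, which sums to $1+(|\lambda|^2-1)s$. Lemma A.2 applies with $\sigma_i=2s_i$, and (1) gives the first claim.

For the second claim, we track coefficients. The linear coefficient of $m_i$ has zero row sums and, by Cauchy–Schwarz, row norms at most $2\sqrt{s_i}$. Padding its positive and negative parts equally writes it as $\sqrt{s_i}$ times a difference of two mechanisms. The quadratic coefficient is $s_i$ times a mechanism.

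So $\mu_j$ in B.2 is a combination of laws from $\mathcal E_j$ whose total absolute weight is at most the coefficient of $\lambda^j$ in $\prod_i(1+\sqrt{s_i}\lambda)^2$. This coefficient is at most $L^j/j!$. For $j\le k$, each of these laws integrates $\varphi(f)(Y-f)$ to at most $\tau$ in absolute value. The terms with $j>k$ contribute at most $\Gamma(k,\sigma)$, as before. ∎

### B.7 Proof of Theorem 3.3

(a) Take $g$ and $\kappa$ from (2), and put $t=1/(4\kappa^2)$. Suppressing the argument $z$, we have $Q/g^2\ge4tP$, with equality if $g<1$. Define
$$m(\lambda)=tP(1-\lambda)^2+\frac Qg\,\lambda(1-\lambda)+Q\lambda^2 .$$
Then $m(0)=tP$ and $m(1)=Q$. We claim that, for $|\lambda|=r$,
$$|m(\lambda)|\le tP(1-2g)\,|1-\lambda|^2+\frac Q{2g}(1-r^2)+Qr^2. \tag{6}$$

If $g<1$, then $m=\big(\sqrt{tP}\,(1-\lambda)+\sqrt Q\,\lambda\big)^2$. Expand its modulus, using
$$2\operatorname{Re}\big(\bar\lambda(1-\lambda)\big)=1-r^2-|1-\lambda|^2\qquad\text{and}\qquad \frac{Q}{2g}=2tPg.$$
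This gives (6) with equality.

If $g=1$, then $Q\ge4tP$, so there are real $a,b$ with $ab=tP$ and $a+b=\sqrt Q$. Now $m=(a+b\lambda)(b+a\lambda)$, and
$$|m|\le\frac{|a+b\lambda|^2+|b+a\lambda|^2}2=\frac{Q(1+r^2)}2-tP|1-\lambda|^2,$$
which is again (6).

Sum (6) over $z$. The first term cancels because $\sum_z Pg=1/2$. Since $\sum_z Q/g=2-D(P,Q)$, what remains is $1+(r^2-1)D(P,Q)/2$.

Apply Lemma A.2 with this $m$ at the $n$ parentless inputs and $m_i=K_i$ elsewhere. For $D(P,Q)<\delta'<k/n$ we obtain
$$\operatorname{dist}(\mathbb P^e,V_k)\le\Gamma(k,\delta'n). \tag{7}$$
With $\delta'<\delta$ fixed, this is at most $e^{-cn}$, and (1) concludes.

(b) Choose an admissible $g<1$ and $\gamma>0$ with $\sum_z Q/g<2-\delta-\gamma$. Let $G$ be the set of types with $\sum_z T/g\le2-\delta-\gamma$.

Lemma A.3, summed over polynomially many types, gives $|\nu|(G)\le e^{-cn}\|\nu\|$ on $W^0=W_k(P)$. Let $W^1$ be spanned by the law of the type under $Q^{\otimes n}$. By Hoeffding's inequality, this law gives $G^c$ mass at most $e^{-cn}$.

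Take $q$ from Lemma A.4 with $\varepsilon=e^{-cn}$, and let $\mathbb P(Y=1\mid X)=q(\text{type of }X)$. Then $Y$ has mean exactly $\varepsilon$ throughout $\mathcal E_k$, and mean $1-\varepsilon$ under $e$. The constant predictor $\varepsilon$ is invariant across $\mathcal E_k$ and has defect $1-2\varepsilon$ under $e$. ∎

### B.8 Proof of Theorem 3.4

(a) Consider the open sets
$$\Big\{Q:\sum_z Q(z)/g(z)<2-\delta-\gamma\Big\},$$
indexed by $y\in\{0,1\}$, $\gamma>0$, and $g:A\to(0,1)$ with $\sum_z P_y(z)g(z)=1/2$. Since $\delta<\delta^*$, they cover the probability simplex. Choose a finite subcover, which does not depend on $n$.

Let $G$ consist of the types lying in a chosen set with $y=0$. Every other type lies in a chosen set with $y=1$. By Lemma A.3, the spaces $W^y=W_k(P_y)$ satisfy the hypothesis of Lemma A.4 with $\varepsilon=e^{-cn}$. Let $q$ be the resulting function.

In every $e\in\mathcal E_k$, the law of the type of $Z$ given $H$ and $Y=y$ belongs to $W^y$. Thus
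$$B=\mathbb 1\{U<q(\text{type of }Z)\}$$
is a stable copy with error $\varepsilon$. The invariant predictor $f_B$ is at least as good as predicting $1-\varepsilon$ when $B=1$ and $\varepsilon$ otherwise. Its risk is therefore $O(\varepsilon\log(1/\varepsilon))$.

Finally, since $0<\eta<1$, there is a constant $C$ independent of $n$ with
$$\mathbb P^{\mathrm{rev}}(h,y,z)\le C\,\mathbb P(h,1-y,z). \tag{8}$$
So the accuracy of any classifier in the reversed environment is at most $C$ times its observational error. For a predictor thresholded at $1/2$, that error is at most four times its risk.

(b) Choose $Q$ with $D(P_y,Q)<\delta$ for both $y$. Since $D$ is convex in $Q$ and bounded, we may take $Q$ positive.

Apply (7), with $k-1$ in place of $k$, to $n$ independent inputs of law $P_y$, and sum out the label. This gives a signed measure $\nu_y$ with
$$\|\nu_y-Q^{\otimes n}\|\le\varepsilon:=e^{-cn}.$$
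It is a linear combination of product distributions that differ from $P_y^{\otimes n}$ in at most $k-1$ factors.

Fix $h$. Let $\Lambda$ be the Markov kernel sending $z$ to the law of $f(h,z,U)$, and let $L_y=\Lambda P_y^{\otimes n}$. Compare two interventions in $\mathcal E_k$. The first only sets $H=h$. The second also changes the laws of at most $k-1$ effects, and does so only when $Y=y$. They agree on $\{Y=1-y\}$.

By Lemma A.1, $\Lambda$ therefore maps every product that differs from $P_y^{\otimes n}$ in at most $k-1$ factors to $L_y$. Hence $\Lambda\nu_y=\nu_y(1)L_y$, and
$$\|L_y-\Lambda Q^{\otimes n}\|\le|1-\nu_y(1)|+\|\nu_y-Q^{\otimes n}\|\le2\varepsilon .$$
It follows that $\|L_1-L_0\|\le4\varepsilon$.

Write $\eta=\eta(h)$ and $\bar L=\eta L_1+(1-\eta)L_0$. Invariance under the intervention $H=h$ says that $v\,\bar L(dv)=\eta L_1(dv)$. Equivalently,
$$(v-\eta)\,\bar L(dv)=\eta(1-\eta)(L_1-L_0)(dv).$$
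Thus $\int|v-\eta|\,\bar L(dv)\le\varepsilon$.

We have seen that $\bar L$ is the law of $f$ given $H=h$ in every $e\in\mathcal E_{k-1}$. Averaging over $h$ proves the claim there, and (8) transfers it to the reversed environment. ∎

### B.9 Proof of Proposition 3.5

The distribution $Q=(\sqrt{P_0}+\sqrt{P_1})^2/(2+2b)$ has $\mathrm{BC}(P_y,Q)^2=(1+b)/2$. By (3), $\delta^*\le1-b$.

Conversely, under the ratio condition the function
$$g_y=\frac{1+\sqrt{P_{1-y}/P_y}}{2+2b}$$
is admissible for $P_y$, and $1/g_0+1/g_1=2+2b$. Hence $D(P_0,Q)+D(P_1,Q)\ge2-2b$ for every $Q$, so $\delta^*\ge1-b$.

For flipped effects, $b=\sqrt{1-\theta^2}$. The ratio condition reads $(1+\theta)/b\le1+2b$. This rearranges to $(\theta-b)(1+\theta+b)\le0$, which is $\theta\le1/\sqrt2$.

For larger $\theta$, convexity and symmetry show that the uniform $Q$ is optimal. Formula (2) then gives $g=\theta/(1+\theta)$ on the likely symbol and $g=\min\{1,\theta/b\}=1$ on the other. Therefore
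$$\delta^*=2-\frac12\Big(\frac{1+\theta}\theta+1\Big)=1-\frac1{2\theta}.\qquad∎$$

### B.10 Proof of Proposition 3.6

Put $\delta_0=\theta/(1+\theta)$, so that $(1-\delta_0)(1-p)=1/2$. If $\delta<\delta_0$, Hoeffding's inequality shows that the untouched effects alone cast more than $n/2$ correct votes, with probability at least $1-e^{-cn}$.

Let $\delta>\delta_0$, and draw an intervention at random as follows. Set $H$ to a value maximizing $\eta(1-\eta)$. Independently with probability $\delta_0$, make each effect always report the wrong label.

In the resulting mixture, $Z$ is independent of $Y$. Every predictor therefore has average risk at least
$$\max_h\eta(h)(1-\eta(h))=\max_{e\in\mathcal E_k}R^e(\eta).$$
The random intervention lies in $\mathcal E_k$ with probability at least $1-e^{-cn}$, and the loss is at most 1. The claim follows. ∎
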